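\documentclass[10pt,conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Vol}{Vol}
\newcommand{\PU}{\mathcal{PU}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rlo}{\underline{\varrho}}
\newcommand{\rup}{\bar{\varrho}}

\begin{document}

\title{A Short Proof and a Correction of the Kissing Radius Bounds in
the Projective Unitary Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
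\maketitle

\begin{abstract}
We study the kissing radius of codes with minimum chordal distance
$\delta$ in the projective unitary group $\PU_n$, for which Yadav,
Bayanifar and Tirkkonen stated a lower and an upper bound. We prove
their lower bound, for all $n$ and $\delta$, by one application of the
Cauchy--Schwarz inequality. Their upper bound is false as stated for
every $n\geq3$. We prove it with a single test point when
$n\delta^2\leq2$. This condition always holds for $n=2$, and it cannot
be relaxed for $n=3$. Neither proof uses geodesics, a characterization
of midpoints, or an optimization over principal angles. For
unrestricted $n$ and $\delta$, we replace the false bound by the best
upper bound that is a continuous function of $\delta$ alone. For
completeness, we also derive the volume of $\PU_n$ and the measure of
its small balls by a classical method.
\end{abstract}

\begin{IEEEkeywords}
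Projective unitary group, chordal distance, kissing radius, Hamming
bound, volume.
\end{IEEEkeywords}

\section{Introduction}

Two quantum gates that differ by a global phase act in the same way. A
finite gate set is therefore a code in the projective unitary group
$\PU_n$, and its quality can be measured with the phase invariant
chordal distance used in~\cite{Fowler}. Packing bounds for such a code
need two inputs. One is the measure of a ball. The other is the kissing
radius $\varrho$, at which balls around the codewords first touch.

For Stiefel and Grassmann codes, Hamming-type bounds are obtained
in~\cite{PT} by embedding the manifold in a sphere. In~\cite{PWTH}, the
kissing radius of these codes is bounded in terms of the minimum
distance $\delta$, using this embedding and the midpoints between
codewords.

In~\cite{YBT}, Yadav, Bayanifar and Tirkkonen state two theorems for
$\PU_n$. The first gives its volume, by renormalizing the classical
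volume of the unitary group~\cite{Hua}. The second, which we regard as
the main theorem, asserts that every code satisfies
$\rlo\leq\varrho\leq\rup$, where
\begin{align}
\rlo&=\sqrt{1-\sqrt{1-\delta^2/2}}\,,\label{eq:lo}\\
\rup&=\sqrt{1-\sqrt{\big(1+(1-\delta^2)^2\big)/2}}\,,\label{eq:up}
\end{align}
together with the resulting bounds on density. The argument there
describes the geodesics of $\PU_n$, identifies the chordal midpoint of
two codewords with the geodesic one, and then optimizes over the
principal angles subject to a constraint. For the lower bound, the
optimization assumes that the angles form two clusters. We know of no
other treatment of these bounds.

Here we show that these steps can be omitted. The lower bound follows,
for all $n$ and $\delta$, from the Cauchy--Schwarz inequality. The idea
is that of the spherical embedding in~\cite{PT,PWTH}. It carries over to
the quotient if the phases of the two codewords are chosen \emph{after}
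the candidate common point of their balls.

The upper bound cannot be proved at its stated strength, because it is
false. For example, the two-word code
$\{\mI,\diag(1,e^{2\pi i/3},e^{-2\pi i/3})\}$ has $\varrho^2=1/3$, while
$\rup^2=1-1/\sqrt2<0.3$. We prove the upper bound when $n\delta^2\leq2$,
and give counterexamples for every $n\geq3$. We then find the best
continuous function of $\delta$ that bounds $\varrho$ from above in all
dimensions. The tight Hamming bound of~\cite{YBT} depends only on the
lower bound, so it holds in full.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:vol} derives
the volume, so that both theorems of~\cite{YBT} are covered.
Section~\ref{sec:main} contains the short proof, which does not depend
on Section~\ref{sec:vol}. The counterexamples and the corrected bound
follow in Sections~\ref{sec:counter} and~\ref{sec:sharp}, and
Section~\ref{sec:con} summarizes. No result of~\cite{YBT} is assumed.

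\section{Preliminaries}\label{sec:pre}

\subsection{The Projective Unitary Group}

Let $n\geq2$, and let $\cU_n$ be the group of $n\times n$ unitary
matrices. Its quotient by the scalar matrices is $\PU_n$, of dimension
$D=n^2-1$. We denote a class by any of its representatives. With
\[
\ip{\mA}{\mB}=\tfrac1n\Tr(\mA^\rH\mB),\qquad \|\mA\|^2=\ip{\mA}{\mA},
\]
every unitary matrix is a unit vector, and the chordal distance is
\begin{equation}\label{eq:d}
d(\mU,\mV)=\sqrt{1-|\ip{\mU}{\mV}|}\,.
\end{equation}
It is invariant under left and right multiplication by unitary
matrices. The Frobenius norm is $\|\mA\|_F=\sqrt n\,\|\mA\|$.

Given a pair at distance $\delta$, we can choose the phase of $\mV$ so
that $\ip{\mU}{\mV}\geq0$, and diagonalize $\mU^\rH\mV$. Up to an
isometry, the pair is then
\begin{equation}\label{eq:pair}
\mU=\mI,\qquad \mV=\diag(e^{2ix_1},\dots,e^{2ix_n}),
\end{equation}
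where $|x_j|\leq\pi/2$ and
\begin{equation}\label{eq:normal}
\frac1n\sum_j e^{2ix_j}=1-\delta^2,\qquad
\frac1n\sum_j\sin^2x_j=\frac{\delta^2}{2}.
\end{equation}
The second equation is the real part of the first.

\subsection{Packing Problem}

A $(|\cC|,\delta)$-code is a finite set $\cC\subset\PU_n$ of at least
two points with minimum distance $\delta\in(0,1]$. The closed balls of
radius $R$ around $\mU$ and $\mV$ meet exactly when $R$ is at least
\begin{equation}\label{eq:rho}
\varrho(\mU,\mV)=\min_{\mM\in\PU_n}\max\{d(\mM,\mU),d(\mM,\mV)\}.
\end{equation}
The kissing radius $\varrho$ is the supremum of the radii for which the
balls around the codewords are disjoint. It thus equals the minimum
of~\eqref{eq:rho} over pairs of distinct codewords.

Let $\mu$ be the Haar probability measure and $B(R)$ a closed ball of
radius $R$. The density of the code is
$\Delta(\cC)=|\cC|\,\mu(B(\varrho))$. The open balls of radius $\varrho$
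are disjoint. Metric spheres have measure zero, since they are level
sets of the nonconstant real analytic function
$\mM\mapsto|\ip{\mM}{\mU}|^2$ on a connected manifold. Hence
$\Delta(\cC)\leq1$.

\section{Volume of the Projective Unitary Group}\label{sec:vol}

This section recovers \cite[Theorem~1]{YBT} and the measure of small
chordal balls. We use the classical fibration of the unitary group over
a sphere, see~\cite{BST} and \cite[Appendix~A]{ZS}, and claim no novelty
for it.

For a small traceless skew-Hermitian matrix $\mA$, the number
$\ip{\mI}{e^{\mA}}$ has real part $1-\|\mA\|^2/2+O(\|\mA\|^4)$ and
imaginary part $O(\|\mA\|^3)$. Therefore
\begin{equation}\label{eq:local}
d(\mI,e^{\mA})=\frac{\|\mA\|_F}{\sqrt{2n}}\big(1+O(\|\mA\|^2)\big).
\end{equation}
The volume commensurate with $d$ is thus that of the bi-invariant
Riemannian metric with norm $\|\mA\|_F/\sqrt{2n}$.

\begin{theorem}\label{thm:vol}
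In this metric,
\begin{equation}\label{eq:vol}
\Vol(\PU_n)=2^{\frac{n-1}{2}}\pi^{\frac{n^2+n-2}{2}}n^{-\frac{n^2}{2}}
\prod_{k=1}^{n-1}\frac1{k!}.
\end{equation}
For fixed $n$ and $R\to0$,
\begin{equation}\label{eq:ball}
\mu(B(R))=\frac{\pi^{D/2}R^D\,\big(1+O(R^2)\big)}
{\Gamma(D/2+1)\Vol(\PU_n)}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Suppose that a submersion from a compact Riemannian manifold $X$ onto
$Y$ has fibers of volume $v$, and has constant Jacobian $J$ on the
normal spaces of the fibers. Fubini's theorem, in its coarea form, gives
$J\Vol(X)=v\Vol(Y)$.

Let $v_k$ be the Frobenius volume of $\cU_k$, so $v_1=2\pi$. Taking the
first column maps $\cU_k$ onto the unit sphere of $\mathbb{C}^k$, which
has area $2\pi^k/(k-1)!$. The fibers are cosets of $\cU_{k-1}$. At
$\mI$, a normal vector
$\left(\begin{smallmatrix}i\theta&-\mathbf{z}^\rH\\
\mathbf{z}&\mathbf{0}\end{smallmatrix}\right)$, with
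$\mathbf{z}\in\mathbb{C}^{k-1}$, has squared norm
$\theta^2+2|\mathbf{z}|^2$ and image $(i\theta,\mathbf{z})$. So
$J=2^{1-k}$ at $\mI$, and everywhere by invariance. This gives
$v_k=(2\pi)^kv_{k-1}/(k-1)!$. The map $\cU_n\to\PU_n$ has fibers of
length $2\pi\sqrt n$ and $J=(2n)^{-D/2}$. Hence
\[
\Vol(\PU_n)=\frac{(2n)^{-D/2}}{2\pi\sqrt n}
\prod_{k=1}^n\frac{(2\pi)^k}{(k-1)!},
\]
which is~\eqref{eq:vol}.

In the chart $\mA\mapsto e^{\mA}$, equation~\eqref{eq:local} places a
small ball $B(R)$ between Euclidean balls of radii $R(1\pm O(R^2))$. The
volume density is smooth, and it is even because inversion is an
isometry. It is therefore $1+O(R^2)$ on these balls, and~\eqref{eq:ball}
follows.
\end{IEEEproof}

\section{Kissing Radius Bounds on $\PU_n$}

\subsection{A Short Proof of the Bounds}\label{sec:main}

Parts (a) and (b) below are the two bounds of \cite[Theorem~2]{YBT}.
The hypothesis in (b) is absent there.

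\begin{theorem}\label{thm:main}
The kissing radius of a $(|\cC|,\delta)$-code in $\PU_n$ satisfies
\begin{enumerate}
\item[(a)] $\varrho\geq\rlo$, for all $n$ and $\delta$;
\item[(b)] $\varrho\leq\rup$, if $n\delta^2\leq2$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Let $\mU,\mV$ be distinct codewords and $\mM$ any unitary matrix.
Choose the phases of $\mU$ and $\mV$ so that $\ip{\mM}{\mU}\geq0$ and
$\ip{\mM}{\mV}\geq0$. By the Cauchy--Schwarz inequality,
\begin{align*}
\ip{\mM}{\mU}+\ip{\mM}{\mV}&\leq\|\mU+\mV\|\\
&\leq\sqrt{2+2|\ip{\mU}{\mV}|}\leq2\sqrt{1-\delta^2/2}\,.
\end{align*}
One of the two terms on the left is at most $\sqrt{1-\delta^2/2}$. So
$\mM$ is at distance at least $\rlo$ from $\mU$ or from $\mV$.

(b) Write a closest pair as in \eqref{eq:pair} and~\eqref{eq:normal}.
Then $\sum_j\sin^2x_j\leq1$, so $|x_j|+|x_k|\leq\pi/2$ for $j\neq k$,
and every $\cos(x_j-x_k)$ lies in $[0,1]$. For $\mM=\diag(e^{ix_j})$,
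\begin{align*}
|\ip{\mM}{\mU}|^2&=|\ip{\mM}{\mV}|^2
=\frac1{n^2}\sum_{j,k}\cos(x_j-x_k)\\
&\geq\frac1{n^2}\sum_{j,k}\cos^2(x_j-x_k)
=\frac{1+(1-\delta^2)^2}{2}.
\end{align*}
So $\mM$ is within $\rup$ of both codewords.
\end{IEEEproof}

The inequality in (a) is a standard fact about three unit vectors, and
uses nothing else about unitary matrices. The test point and the
comparison of $\cos$ with $\cos^2$ in (b) are from~\cite{YBT}. We have
added the check of the signs, and observed that the test point need not
be shown to be optimal. The same computation applies whenever the
eigenvalues of $\mU^\rH\mV$, for some closest pair, lie on a closed half
circle.

Since $\mu(B(R))$ is nondecreasing in $R$ and $\Delta(\cC)\leq1$, the
density bounds and the tight Hamming bound follow at once.

\begin{corollary}
Every $(|\cC|,\delta)$-code in $\PU_n$ satisfies
\[
|\cC|\,\mu(B(\rlo))\leq\Delta(\cC)\leq1,
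\]
and hence $|\cC|\leq1/\mu(B(\rlo))$. If $n\delta^2\leq2$, then also
$\Delta(\cC)\leq|\cC|\,\mu(B(\rup))$.
\end{corollary}

\subsection{Counterexamples to the Unrestricted Upper Bound}
\label{sec:counter}

In~\cite{YBT}, $\cos(\psi/2)$ is replaced by $\sqrt{(1+\cos\psi)/2}$,
where $\psi$ is a difference of two principal angles. This has the wrong
sign when $\pi<|\psi|\leq2\pi$. To see that the statement itself fails,
we compute the kissing radius of a pair exactly.

The following lemma is a projective counterpart of finding a midpoint by
projecting the mean of two codewords onto the manifold~\cite{PWTH}. Its
second equality is the known equivalence between $\ell_1$-polarization
and signed vector sums~\cite{AN}.

\begin{lemma}\label{lem:pair}
For real $x_1,\dots,x_n$, let $\mV=\diag(e^{2ix_j})$ and
$f(t)=\frac1n\sum_j|\cos(x_j-t)|$. Then
\[
1-\varrho(\mI,\mV)^2=\max_t f(t)
=\max_{\epsilon_j=\pm1}\frac1n\Big|\sum_j\epsilon_je^{ix_j}\Big|.
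\]
\end{lemma}

\begin{IEEEproof}
Both maxima equal the maximum of $\frac1n\sum_j\epsilon_j\cos(x_j-t)$
over $t$ and the signs. The matrix $\mM=\diag(\epsilon_je^{ix_j})$ has
$\ip{\mI}{\mM}=\ip{\mM}{\mV}=\frac1n\sum_j\epsilon_je^{ix_j}$, so the
left side is at least this maximum. Conversely, let $\mM$ be any unitary
matrix. Its diagonal entries have modulus at most one. Thus, for a
suitable $t$,
\begin{align*}
|\ip{\mM}{\mI}|+|\ip{\mM}{\mV}|&=|\ip{\mM}{e^{2it}\mI+\mV}|\\
&\leq\frac1n\sum_j|e^{2it}+e^{2ix_j}|=2f(t),
\end{align*}
and the smaller term on the left is at most $\max f$.
\end{IEEEproof}

\begin{proposition}\label{prop:counter}
There is a two-word code in $\PU_n$ with minimum distance $\delta$ and
$\varrho>\rup$ in each of the following cases:
\begin{enumerate}
\item[(i)] $n\geq3$ and $\delta=1$;
\item[(ii)] $n=3$ and $2/3<\delta^2\leq1$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
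We take $\cC=\{\mI,\mV\}$ and apply Lemma~\ref{lem:pair}.

(i) Let $x_j=\pi j/n$. Then $\Tr\mV=0$, so $\delta=1$. For $t$ outside a
discrete set, the signs that give $f(t)$ select the $2n$th roots of
unity in an open half plane. These are $n$ consecutive roots, and any
$n$ consecutive roots have a sum of modulus $1/\sin(\pi/(2n))$. Since
$n\sin(\pi/(2n))$ increases with $n$,
\[
1-\varrho^2=\frac1{n\sin(\pi/(2n))}\leq\frac23<\frac1{\sqrt2}=1-\rup^2.
\]

(ii) Put $T=3(1-\delta^2)\in[0,1)$. Choose $x\in(0,\pi/6]$ with
$2\cos2x=1+T$, and let $(x_1,x_2,x_3)=(x,-x,\pi/2)$. Then $\Tr\mV=T$, so
the distance is $\delta$. The signed sums have squared modulus either
$4\cos^2x+1=4+T$ or $(1\pm2\sin x)^2\leq4$. Hence
\[
9(1-\varrho^2)^2=4+T<\frac{9+T^2}{2}=9(1-\rup^2)^2,
\]
the difference being $(1-T)^2/2$.
\end{IEEEproof}

Case (ii) shows that Theorem~\ref{thm:main}(b) gives the exact range of
validity for $n=3$. For two qubits, case (i) gives the code
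$\{\mI,\diag(i,-1,-i,1)\}$, with $\varrho\approx0.589$ and
$\rup\approx0.541$. These codes also violate
$\Delta(\cC)\leq|\cC|\,\mu(B(\rup))$, because the nonempty open set
$\{\mM:\rup<d(\mI,\mM)<\varrho\}$ has positive measure.

\subsection{The Optimal Dimension-Free Upper Bound}\label{sec:sharp}

A valid bound for all codes is immediate. For a closest pair,
\eqref{eq:normal} gives $f(0)\geq\frac1n\sum_j\cos^2x_j=1-\delta^2/2$.
By Lemma~\ref{lem:pair},
\begin{equation}\label{eq:easy}
\varrho\leq\delta/\sqrt2 .
\end{equation}
This agrees with $\rup$ to leading order as $\delta\to0$.

To obtain the best bound, we replace $f(0)$ by a weighted average of
$f$. The uniform average gives the classical estimate $\max f\geq2/\pi$;
see~\cite{AN,Gru} for sharp results on a fixed number of planar vectors.
Our weight takes the constraint~\eqref{eq:normal} into account.

For $\delta\in(0,1]$, define $a\in(0,\pi/2]$ and $\varrho_*$ by
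\begin{equation}\label{eq:a}
1-\delta^2=\frac{(1-\sin a)\cos a}{a+\cos a},\quad
\varrho_*=\sqrt{1-\frac1{a+\cos a}}\,.
\end{equation}
On $[0,\pi/2]$, the numerator of the first fraction strictly decreases
from $1$ to $0$, and its denominator increases from $1$. So $a$ is
unique and depends continuously on $\delta$.

\begin{theorem}\label{thm:sharp}
For every $n$, each $(|\cC|,\delta)$-code in $\PU_n$ satisfies
$\varrho\leq\varrho_*(\delta)$, and hence
$\Delta(\cC)\leq\min\{1,|\cC|\,\mu(B(\varrho_*))\}$. Conversely, for
each $\delta\in(0,1]$ there are two-word codes in $\PU_n$ whose minimum
distance tends to $\delta$ and whose kissing radius tends to
$\varrho_*(\delta)$ as $n\to\infty$.
\end{theorem}

\begin{IEEEproof}
Put $s=\sin a$, $\kappa=(1-s)\cos a$ and $p(t)=s+\sin^2t$. On $[-a,a]$,
the weight $w=p''+p$ satisfies
\[
w(t)=2+s-3\sin^2t\geq(1-s)(2+3s)\geq0 .
\]
Thus the linear functional
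\[
L(g)=\int_{-a}^aw(t)g(t)\,dt+\kappa\big(g(a)+g(-a)\big)
\]
is positive. Integration gives $L(1)=(2s+1)(a+\cos a)+\kappa$.

Let $g_y(t)=|\sin(t-y)|$. We claim that
\begin{equation}\label{eq:claim}
L(g_y)\geq2p(y)\qquad\text{for all real }y.
\end{equation}
Both sides are even and $\pi$-periodic in $y$, so let
$0\leq y\leq\pi/2$. An antiderivative of $w(t)\sin(t-y)$ is
\[
G(t)=p'(t)\sin(t-y)-p(t)\cos(t-y).
\]
From $p'(a)+\kappa=(1+s)\cos a$ and $p(a)=(1+s)\sin a$, we get
\begin{align*}
G_+&:=G(a)+\kappa\sin(a-y)=-(1+s)\sin y,\\
G_-&:=G(-a)+\kappa\sin(a+y)=(1+s)\sin y.
\end{align*}
If $y\leq a$, splitting the integral at $y$ gives
$L(g_y)=G_++G_--2G(y)=2p(y)$. If $y>a$, then
\[
L(g_y)=G_--G_+=2p(y)+2(1-\sin y)(\sin y-s),
\]
and the last term is nonnegative. This proves~\eqref{eq:claim}.

Now write a closest pair as in \eqref{eq:pair} and~\eqref{eq:normal},
and put $y_j=x_j+\pi/2$. Then $f=\frac1n\sum_jg_{y_j}$, so
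\[
L(f)\geq\frac2n\sum_j(s+\cos^2x_j)=2s+2-\delta^2
=\frac{L(1)}{a+\cos a},
\]
where the last step is~\eqref{eq:a}. Hence $\max f\geq1/(a+\cos a)$, and
Lemma~\ref{lem:pair} gives $\varrho\leq\varrho_*$.

For the converse, define a probability measure $\nu$ by
\[
(a+\cos a)\int g\,d\nu=g(\pi/2)\cos a+\frac12\int_{-a}^ag(y)\,dy .
\]
Direct integration gives $\int e^{2iy}d\nu(y)=-(1-\delta^2)$. It also
shows that the even, $\pi$-periodic function
$F(t)=\int g_y(t)\,d\nu(y)$ satisfies
\[
(a+\cos a)F(t)=
\begin{cases}
1,&0\leq t\leq a,\\
\cos(t-a),&a\leq t\leq\pi/2.
\end{cases}
\]
For each $n$ choose $y_1,\dots,y_n$ so that their empirical measures
converge weakly to $\nu$. Let $x_j=y_j-\pi/2$ and
$\mV_n=\diag(e^{2ix_j})$. Then $d(\mI,\mV_n)\to\delta$. The
corresponding functions $f$ converge to $F$ pointwise, and hence
uniformly, since they are periodic and $1$-Lipschitz. By
Lemma~\ref{lem:pair}, $1-\varrho(\mI,\mV_n)^2\to1/(a+\cos a)$.
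\end{IEEEproof}

\begin{corollary}
For all $\delta\in(0,1]$ we have $\rup<\varrho_*\leq\delta/\sqrt2$. In
particular, if $n$ is allowed to grow, the bound $\varrho\leq\rup$ fails
for codes of arbitrarily small minimum distance.
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:up} and~\eqref{eq:a}, the first inequality says that
$h(a)=(a+\cos a)^2+(1-s)^2\cos^2a$ exceeds $2$, where $s=\sin a$. Indeed
$h(0)=2$, and on $(0,\pi/2)$,
\[
h'(a)=2(1-s)(a-s\cos a+2s^2\cos a)>0 .
\]
The second inequality follows by applying~\eqref{eq:easy} to the codes
$\{\mI,\mV_n\}$ above. Since $\rup$ is continuous in $\delta$, these
codes violate $\varrho\leq\rup$ for large $n$.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}

We obtained the lower bound of~\cite{YBT} on the kissing radius in
$\PU_n$, and with it the tight Hamming bound, from one use of the
Cauchy--Schwarz inequality. The upper bound of~\cite{YBT} follows from
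one test point when $n\delta^2\leq2$, and has counterexamples for every
$n\geq3$. Its best replacement by a continuous function of $\delta$
alone is $\varrho_*$. For fixed $n\geq4$, we have not determined the
exact set of distances $\delta>\sqrt{2/n}$ at which the original upper
bound holds.

\end{document}
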